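# A Near-Optimal Merging Framework for Causal Structure Learning from Overlapping Variable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal knowledge is often spread over data sets that measure different but overlapping sets of variables. Complete methods for integrating them search over all graphs on the $n$ variables, at a worst-case cost of $2^{O(n^2)}$. In this paper, we determine the complexity of this problem up to a logarithmic factor in the exponent. We start from a merging rule that Li et al. (2026) proved for subproblems separated by a conditional independence, and we show that it remains valid on the shared variables without that independence. This gives a sound and complete algorithm with running time $2^{O(n(p+\log n))}$, where $p$ counts the variables missing from some data set. Under the Exponential Time Hypothesis, even two data sets with $p\le n^{\gamma}$ cannot be integrated in time $2^{o(n^{1+\gamma}/\log n)}$. The problem is already NP-complete when two data sets have three private variables each, and also when they share only two variables.

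## 1. Introduction

Few studies measure every variable of a system. More often, several studies each record a subset, and a method such as FCI learns one structure per study. These structures must then be integrated. Can they come from a single causal graph, and what do they jointly imply?

Danks (2002) posed this problem and gave an incomplete set of rules for it. Complete algorithms followed, including ION (Tillman et al., 2008), IOD (Tillman & Spirtes, 2011), and several SAT encodings. They search a space of $2^{\Theta(n^2)}$ graphs, even for two data sets that differ in one variable each. By comparison, a single data set admits only $2^{O(n)}$ conditional independence (CI) tests.

One special case is easy. Li et al. (2026) showed that if $\mathbf A\perp\mathbf B\mid\mathbf C$, then the structures over $\mathbf A\cup\mathbf C$ and $\mathbf B\cup\mathbf C$ can be merged directly, even with latent variables. An edge inside $\mathbf C$ survives exactly when both sides contain it. They use this rule to accelerate learning from one complete data set, where the split can be chosen. With overlapping studies, the split is given and the independence may fail. This raises the following question:

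> *How hard is it to integrate causal structures over overlapping variable sets when no independence links them?*

Our main contributions are the following.

- We prove that the merging rule needs no independence assumption on the shared variables. If any joint graph exists, then one exists whose shared part is determined by the inputs and a single ordering (Theorems 1–3).
- We obtain a sound and complete algorithm, OvMerge, that lowers the exponent from $n^2$ to $n(p+\log n)$ for any number of data sets (Theorem 4).
- We prove that this exponent is optimal up to a factor of $\log n$ under the Exponential Time Hypothesis. Two data sets suffice, and neither a very large nor a very small overlap makes the problem tractable (Theorems 5–7).

## 2. Related Work

**Overlapping variable sets.** ION and IOD enumerate the equivalence classes compatible with the inputs. Triantafillou et al. (2010), Hyttinen et al. (2013), and Triantafillou & Tsamardinos (2015) instead query a SAT solver about features common to all compatible graphs. Bang & Didelez (2025) add tiered background knowledge. Several of these methods call NP-hard subroutines, but that does not show that integration itself is hard.

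**Decomposition.** Xie et al. (2006) merge local structures along a separation tree under causal sufficiency. Li et al. (2026) extend recursive merging to latent variables. Both works require the overlaps to be separators.

**Hardness.** A recent preprint (arXiv:2612.24476) proves that incorporating background knowledge into one equivalence class is NP-hard in the presence of latent variables. Our instances have no background knowledge.

**Gap to our work.** We know of no earlier worst-case bound better than $2^{O(n^2)}$ for complete integration, and of no lower bound for a bounded number of data sets.

## 3. Preliminaries

### 3.1 Terminology

**Graphs.** We use directed acyclic graphs (DAGs) and maximal ancestral graphs (MAGs) with directed and bidirected edges. The symbol $\perp$ denotes d-separation or m-separation. The set $\mathrm{An}^+(\mathbf T)$ consists of $\mathbf T$ and its ancestors. The *family* $\mathrm{Fa}(V)$ consists of $V$ and its parents.

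**Separations.** A separation $\mathbf X\perp\mathbf Y\mid\mathbf S$ *mentions* the variables of $\mathbf X\cup\mathbf Y\cup\mathbf S$. It lies *within* $\mathbf K$ if it mentions only variables of $\mathbf K$. Two variables are *inseparable in* $\mathbf K$ if no subset of $\mathbf K$ separates them.

**Marginal MAG.** The *marginal MAG* of a graph over $\mathbf K$ joins the pairs of $\mathbf K$ that are inseparable in $\mathbf K$. An edge is $U\to V$ if $U$ is an ancestor of $V$, and is bidirected if neither endpoint is an ancestor of the other. The marginal MAG preserves all separations and ancestor relations within $\mathbf K$. Conversely, every MAG is the marginal MAG of its *canonical DAG*, in which each bidirected edge is replaced by a latent common parent (Richardson & Spirtes, 2002).

**Moral graph.** For a DAG, $\mathcal H(\mathbf T)$ is the undirected graph on $\mathrm{An}^+(\mathbf T)$ obtained by making the family of each of these vertices a clique. If $\mathbf T\subseteq\mathrm{An}^+(\mathbf T')$, then $\mathcal H(\mathbf T)$ is a subgraph of $\mathcal H(\mathbf T')$.

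**ETH.** The Exponential Time Hypothesis implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$. It also implies that 3-colorability on $n$ vertices cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001).

### 3.2 Problem Setup

The input consists of MAGs $\mathcal M_1,\dots,\mathcal M_k$ over sets $\mathbf O_1,\dots,\mathbf O_k$. Each represents the Markov equivalence class learned from one data set, assuming faithfulness and no selection bias. Partial ancestral graphs can be used instead, since the two representations are interconvertible in polynomial time (Zhang, 2008). Write
$$\mathbf O=\bigcup_i\mathbf O_i,\qquad \mathbf C=\bigcap_i\mathbf O_i,\qquad n=|\mathbf O|,\qquad p=|\mathbf O\setminus\mathbf C|.$$

A *solution* is a MAG over $\mathbf O$ whose separations within each $\mathbf O_i$ are exactly those of $\mathcal M_i$. We also call a DAG over a superset of $\mathbf O$ a solution if it has this property. The instance is *consistent* if it has a solution.

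**Goal.** We want to decide consistency, find a solution, and determine the independences, missing edges, and non-ancestor relations that hold in all solutions.

## 4. Foundations of Merging without Independence

This section addresses one question:

> *Which edges can be added to a causal graph without changing what a given data set sees?*

The answer comes from the proof of Theorem 2 of Li et al. (2026). If $V$ is not an ancestor of $U$, then within $\mathrm{An}^+(\{U,V\})$ every edge at $V$ points into $V$. These edges therefore cannot come from both sides of a separator. Li et al. apply this observation to the tripartition that defines their decomposition. We apply it to every separation visible in a data set.

**Definition 1 (Precedence).** For distinct $U,V\in\mathbf K$, write $U\preceq_{\mathbf K}V$ if every separation $\mathbf X\perp\mathbf Y\mid\mathbf S$ within $\mathbf K$ that mentions $V$ but not $U$ can be extended by adding $U$ to one of $\mathbf X$ and $\mathbf Y$.

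This relation depends only on the separations within $\mathbf K$, and it holds whenever $U$ is an ancestor of $V$. Its failure is a familiar certificate of non-ancestry (Claassen & Heskes, 2011; Meek & Sadeghi, 2026).

**Theorem 1.** *Let $\mathbf K$ be a set of vertices of a DAG, and let $U,V\in\mathbf K$ be inseparable in $\mathbf K$. Suppose that $U\preceq_{\mathbf K}V$ and that $V$ is not an ancestor of $U$. Then adding the edge $U\to V$ leaves the separations within $\mathbf K$ unchanged.*

**Theorem 2.** *Let $\mathbf K$ be a set of vertices of a DAG, and let $U,V\in\mathbf K$ be inseparable in $\mathbf K$. Suppose that neither is an ancestor of the other. Then adding a new latent common parent of $U$ and $V$ leaves the separations within $\mathbf K$ unchanged.*

Theorem 1 is related to the mark changes of Zhang & Spirtes (2005), which act on one MAG and preserve its equivalence class. Our operations act on the underlying graph and may change its class. They can therefore be applied for all data sets at once, provided that $U$ and $V$ are shared.

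**Definition 2 (Merged Graph).** For an ordering $\tau$ of $\mathbf C$, the graph $\mathcal G_\tau$ over $\mathbf C$ joins two variables if and only if every $\mathcal M_i$ joins them. For such a pair with $U$ before $V$, the edge is $U\to V$ if $U\preceq_{\mathbf O_i}V$ for all $i$, and $U\leftrightarrow V$ otherwise.

Say that a MAG $\mathcal M^*$ *dominates* $\mathcal M$ if every separation of $\mathcal M^*$ holds in $\mathcal M$ and every ancestor relation of $\mathcal M$ holds in $\mathcal M^*$. In that case $\mathcal M^*$ also contains every adjacency of $\mathcal M$.

**Theorem 3.** *Every solution is dominated by a solution whose induced subgraph on $\mathbf C$ is $\mathcal G_\tau$ for some ordering $\tau$.*

The skeleton of $\mathcal G_\tau$ is the one that Theorem 3 of Li et al. prescribes on the overlap. Under their independence assumption, every solution has this skeleton on $\mathbf C$. Without the assumption, some solution still does.

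**Remark 1.** The rule does not extend beyond $\mathbf C$. The inputs $X\to A\to Y$ and $X\to B\to Y$ have the solution $X\to A\to B\to Y$. However, no solution keeps all four input edges, because $B$ would have to be both a collider and a non-collider between $X$ and $Y$.

## 5. Implementation of Merging

By Theorem 3, only the edges that touch an unshared variable need to be searched.

**Algorithm 1 (OvMerge).**

*Input:* $\mathcal M_1,\dots,\mathcal M_k$. *Output:* a list of solutions.

1. For each $i$, compute $\preceq_{\mathbf O_i}$ by examining all separations of $\mathcal M_i$.
2. For each ordering $\tau$ of $\mathbf C$, form $\mathcal G_\tau$.
3. Extend each $\mathcal G_\tau$ to $\mathbf O$ in every possible way, giving each pair not contained in $\mathbf C$ one of $\to$, $\leftarrow$, $\leftrightarrow$, or no edge.
4. Output every extension that is a solution.

**Example 1.** Let the inputs be complete graphs over $\mathbf C\cup\{A\}$ and $\mathbf C\cup\{B\}$. Any DAG over $\mathbf C$ becomes a solution once $A$ and $B$ are made parents of all its vertices. Thus $2^{\Omega(n^2)}$ equivalence classes are compatible with the inputs, although $p=2$. On $\mathbf C$, OvMerge considers only the complete DAGs.

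**Theorem 4 (Soundness and Completeness).** *OvMerge runs in time $k\cdot2^{O(n(p+\log n))}$. Its output is nonempty if and only if the instance is consistent. A separation, a missing edge, or a non-ancestor relation holds in all solutions if and only if it holds in all listed ones.*

**Complexity Analysis.** Step 1 examines at most $4^n$ statements per input. Steps 2 and 3 produce at most $n!\,4^{pn}$ candidates, and each is checked in polynomial time. For $p=O(\log n)$, the exponent therefore falls from $n^2$ to $n\log n$.

## 6. Lower Bounds

### 6.1 Hiding Choices from Both Data Sets

Theorem 1 produces edges that one data set cannot see. To obtain hardness, we let the other data set constrain such edges without revealing them.

**Definition 3 (Disjoint Hitting Sets).** An instance consists of nonempty sets $\alpha_1,\dots,\alpha_t\subseteq[q]$, a graph $\Gamma$, and a set of *demands* $(j,c)\in[t]\times V(\Gamma)$. A choice of sets $Z(c)\subseteq[q]$, one for each $c\in V(\Gamma)$, is *valid* if:

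- $Z(c)$ meets $\alpha_j$ for every demand $(j,c)$;
- $Z(c)\cap Z(c')=\emptyset$ for every edge $cc'$ of $\Gamma$.

**Proposition 1.** *Given such an instance, one can construct in polynomial time two MAGs that are consistent if and only if a valid choice exists. They share $t+|V(\Gamma)|+2$ variables, and each has $q$ private variables.*

**Proposition 2.** *Let $\varphi$ be a 3-CNF formula with $m$ clauses. Write $d=\lceil\log_2 4m\rceil=r+s$, with $r\ge2$ and $s\ge1$. One can construct in polynomial time an instance of Disjoint Hitting Sets that has a valid choice if and only if $\varphi$ is satisfiable. It has $q+t=O(d2^r)$, and $\Gamma$ is bipartite with $O(2^s)$ vertices.*

Proposition 2 uses the network of Beneš (1964). The use of routing to lose only a logarithmic factor under ETH goes back to Marx (2010). Curticapean et al. (2025) use Beneš networks for this purpose.

### 6.2 Results

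**Theorem 5.** *Consider instances with two data sets.*

*(a) Consistency is NP-complete even if each data set has only three private variables. Under ETH, these instances cannot be decided in time $2^{o(n)}$.*

*(b) Fix a rational $\gamma\in(0,1]$. Under ETH, instances with $p\le n^\gamma$ cannot be decided in time $2^{o(n^{1+\gamma}/\log n)}$. In particular, the general problem cannot be decided in time $2^{o(n^2/\log n)}$.*

In both regimes, the exponent of Theorem 4 is within a factor $O(\log n)$ of the lower bound. Knowing that the inputs come from one true graph does not remove the difficulty.

**Theorem 6.** *Given two inputs, a solution, and a pair of variables, it is coNP-complete to decide whether the pair is non-adjacent in every solution. Under ETH, this cannot be decided in time $2^{o(n^2/\log n)}$.*

Small separators make recursive decomposition fast. A small overlap that is not a separator gives no such guarantee.

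**Theorem 7.** *Two inputs that share at most one variable are always consistent. With two shared variables, consistency is NP-complete, even if the first input is one fixed DAG.*

## 7. Conclusions and Discussions

We extended the merging rule of recursive decomposition to arbitrary overlapping data sets. This gave an integration algorithm whose exponent is optimal under ETH up to a logarithmic factor.

That factor remains open, as does the complexity for two data sets when one has only one or two private variables. OvMerge identifies the edges absent from every solution, but Theorem 4 does not cover the edges present in every solution. Finally, we assumed correct inputs. Inputs that conflict because of statistical errors lead to an optimization problem that we have not analyzed.

## References

- Ali, R. A., Richardson, T. S., and Spirtes, P. Markov equivalence for ancestral graphs. *Annals of Statistics*, 2009.
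- Bang, C. W. and Didelez, V. Constraint-based causal discovery with tiered background knowledge and latent variables in single or overlapping datasets. *CLeaR*, 2025.
- Beneš, V. E. Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 1964.
- Claassen, T. and Heskes, T. A logical characterization of constraint-based causal discovery. *UAI*, 2011.
- *Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables.* arXiv:2612.24476, 2026.
- Curticapean, R., Döring, S., Neuen, D., and Wang, J. Can you link up with treewidth? *STACS*, 2025.
- Danks, D. Learning the causal structure of overlapping variable sets. *Discovery Science*, 2002.
- Hyttinen, A., Hoyer, P. O., Eberhardt, F., and Järvisalo, M. Discovering cyclic causal models with latent variables: A general SAT-based procedure. *UAI*, 2013.
- Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *JCSS*, 2001.
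- Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. Independence properties of directed Markov fields. *Networks*, 1990.
- Li, Z., Xie, F., Nie, S., Guo, X., Wang, R., and Zhang, H. A recursive decomposition framework for causal structure learning in the presence of latent variables. arXiv:2605.10651, 2026.
- Marx, D. Can you beat treewidth? *Theory of Computing*, 2010.
- Meek, C. and Sadeghi, K. Characterizing and identifying separable graphical models. arXiv:2607.01057, 2026.
- Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Annals of Statistics*, 2002.
- Richardson, T. S., Evans, R. J., Robins, J. M., and Shpitser, I. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 2023.
- Tillman, R. E., Danks, D., and Glymour, C. Integrating locally learned causal structures with overlapping variables. *NIPS*, 2008.
- Tillman, R. E. and Spirtes, P. Learning equivalence classes of acyclic models with latent and selection variables from multiple datasets with overlapping variables. *AISTATS*, 2011.
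- Triantafillou, S. and Tsamardinos, I. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *JMLR*, 2015.
- Triantafillou, S., Tsamardinos, I., and Tollis, I. Learning causal structure from overlapping variable sets. *AISTATS*, 2010.
- Xie, X., Geng, Z., and Zhao, Q. Decomposition of structural learning about directed acyclic graphs. *Artificial Intelligence*, 2006.
- Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 2008.
- Zhang, J. and Spirtes, P. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.

## A. Proofs

### A.1 Preliminary Lemmas

All three lemmas concern a DAG. The first two are standard.

**Lemma 1** (Lauritzen et al., 1990). *$\mathbf X\perp\mathbf Y\mid\mathbf S$ holds if and only if $\mathbf S$ separates $\mathbf X$ from $\mathbf Y$ in $\mathcal H(\mathbf X\cup\mathbf Y\cup\mathbf S)$.*

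**Lemma 2.**

*(a) If $U\perp V\mid\mathbf S$, then $U$ and $V$ are separated by every set between $\mathbf S\cap\mathrm{An}^+(\{U,V\})$ and $\mathrm{An}^+(\{U,V\})\setminus\{U,V\}$. In particular, a minimal separating set consists of ancestors of $U$ or $V$.*

*(b) If $\mathbf X\perp\mathbf Y\mid\mathbf S$ and $U$ is an unmentioned ancestor of a mentioned variable, then $U$ can be added to one of $\mathbf X$ and $\mathbf Y$. In particular, $U\preceq_{\mathbf K}V$ whenever $U,V\in\mathbf K$ and $U$ is an ancestor of $V$.*

*Proof.* For (a), Lemma 1 tests each of these sets in $\mathcal H(\{U,V\})$, which is a subgraph of $\mathcal H(\{U,V\}\cup\mathbf S)$. For (b), adding $U$ does not change the moral graph. After $\mathbf S$ is deleted, the component of $U$ cannot meet both $\mathbf X$ and $\mathbf Y$. ∎

The next lemma is the form in which we use the observation of Li et al.

**Lemma 3.** *Let $U,V\in\mathbf K$ be inseparable in $\mathbf K$, with $V$ not an ancestor of $U$. For every $\mathbf S\subseteq\mathbf K$, there is a path from $U$ to $V$ in $\mathcal H(\{U,V\})$ with no interior vertex in $\mathbf S$. The vertex before $V$ on this path is a parent of $V$. If $U$ is not an ancestor of $V$, then the vertex after $U$ is a parent of $U$.*

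*Proof.* The set $(\mathbf S\cap\mathrm{An}^+(\{U,V\}))\setminus\{U,V\}$ does not separate $U$ and $V$, so Lemma 1 gives the path. Since $V$ has no child in $\mathrm{An}^+(\{U,V\})$, its neighbors in the moral graph are its parents. The last claim follows by symmetry. ∎

### A.2 Proof of Theorems 1 and 2

Adding edges creates no separation. It therefore suffices to take a separation $\mathbf X\perp\mathbf Y\mid\mathbf S$ within $\mathbf K$ and show that it survives. Put $\mathbf T=\mathbf X\cup\mathbf Y\cup\mathbf S$. Families and moral graphs refer to the original DAG.

*Proof of Theorem 1.* If $V\notin\mathrm{An}^+(\mathbf T)$, the new edge does not affect $\mathcal H(\mathbf T)$.

Otherwise, use Lemma 2(b) to extend the separation so that it mentions $V$. Then use $U\preceq_{\mathbf K}V$ to extend it so that it mentions $U$. The extended separation implies the original one in any DAG, so we may assume that $U,V\in\mathbf T$.

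The new edge now leaves $\mathrm{An}^+(\mathbf T)$ unchanged. Its only effect on $\mathcal H(\mathbf T)$ is to join $U$ to the clique $\mathrm{Fa}(V)$. If $U\in\mathbf S$, this does not change $\mathcal H(\mathbf T)-\mathbf S$. If $U\notin\mathbf S$, Lemma 3 gives a path in $\mathcal H(\mathbf T)-\mathbf S$ from $U$ to a parent of $V$. Hence $U$ and $\mathrm{Fa}(V)\setminus\mathbf S$ already lie in one component. No two components are joined, so the separation survives. ∎

*Proof of Theorem 2.* Let $L$ be the new parent. If at most one of $U,V$ lies in $\mathrm{An}^+(\mathbf T)$, then $L$ is either absent from the moral graph or attached to a single clique. It therefore joins no two components of $\mathcal H(\mathbf T)-\mathbf S$.

Otherwise, $L$ is attached to $\mathrm{Fa}(U)\cup\mathrm{Fa}(V)$. The interior of the path in Lemma 3 runs from a parent of $U$ to a parent of $V$ and avoids $\mathbf S$. Thus $\mathrm{Fa}(U)\setminus\mathbf S$ and $\mathrm{Fa}(V)\setminus\mathbf S$ already lie in one component, and the separation survives. ∎

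### A.3 Proof of Theorem 3

Among the solutions that dominate the given one, choose $\mathcal M^*$ with the most ancestor relations and, subject to that, the most edges. Let $\mathcal D$ be its canonical DAG, and let $\tau$ be the restriction to $\mathbf C$ of a topological order of $\mathcal D$.

Take $U,V\in\mathbf C$ with $U$ before $V$, so that $V$ is not an ancestor of $U$. If some $\mathcal M_i$ does not join them, they are separable and hence non-adjacent in $\mathcal M^*$. Otherwise they are inseparable in every $\mathbf O_i$, and there are two cases.

**Case 1:** $U\preceq_{\mathbf O_i}V$ for all $i$. Add $U\to V$ to $\mathcal D$ and take the marginal MAG over $\mathbf O$. By Theorem 1, applied to each $\mathbf O_i$, the result is a solution. It dominates $\mathcal M^*$ and contains $U\to V$. By the choice of $\mathcal M^*$, it has no additional ancestor relation and no additional adjacency. Hence $\mathcal M^*$ contains $U\to V$.

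**Case 2:** $U\not\preceq_{\mathbf O_i}V$ for some $i$. By Lemma 2(b), $U$ is not an ancestor of $V$. Add a latent common parent and take the marginal MAG over $\mathbf O$. By Theorem 2, the result is a solution. It dominates $\mathcal M^*$ and contains $U\leftrightarrow V$. As in Case 1, $\mathcal M^*$ already contains this edge.

Thus $\mathcal M^*$ induces $\mathcal G_\tau$ on $\mathbf C$. ∎

### A.4 Proof of Theorem 4

By Lemma 2(a), inseparability of a pair in a given set is decided by one separation test. Maximality can therefore be checked, and marginal MAGs computed, in polynomial time. Markov equivalence of MAGs is also decidable in polynomial time (Ali et al., 2009). Hence each candidate is checked in polynomial time, and the running time follows from the count in Section 5. This also places consistency in NP and the problem of Theorem 6 in coNP.

Every listed graph is a solution. By Theorem 3, every solution is dominated by a listed one. Separations, missing edges, and non-ancestor relations of a dominating MAG also hold in the dominated MAG, which proves the remaining claims. ∎

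### A.5 Proof of Proposition 1

**Construction.** The shared variables are $\mathbf X=\{X_1,\dots,X_t\}$, one variable $Y_c$ for each $c\in V(\Gamma)$, and two variables $W,W'$. The first data set also measures $\mathbf A=\{A_1,\dots,A_q\}$. The second also measures $\mathbf B=\{B_1,\dots,B_q\}$.

For any choice $Z$, valid or not, let $\mathcal D(Z)$ be the DAG with:

- $X_j\to A_i$ for $i\in\alpha_j$;
- $A_i\to B_i$ for all $i$;
- edges from every $B_i$ to $W$, to $W'$, and to every $Y_c$;
- $X_j\to Y_c$ whenever $(j,c)$ is not a demand;
- a latent common parent of $Y_c$ and $Y_{c'}$ for each non-edge $cc'$ of $\Gamma$;
- $A_i\to Y_c$ for $i\in Z(c)$.

Let $\mathcal D_1$ be this DAG with every $Z(c)$ empty. Let $\mathcal D_2$ be $\mathcal D_1$ with all edges $X_j\to Y_c$ added. For $i=1,2$, the input $\mathcal M_i$ is the marginal MAG of $\mathcal D_i$ over $\mathbf O_i$.

**A valid choice gives a solution.** Let $Z$ be valid. The path $A_i\to B_i\to Y_c$ makes $A_i$ an ancestor of $Y_c$, and makes the two inseparable in $\mathbf O_1$. By Theorem 1, the edges $A_i\to Y_c$ can be added one at a time without changing the separations within $\mathbf O_1$. So $\mathcal D(Z)$ agrees with $\mathcal M_1$.

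Since every $\alpha_j$ is nonempty, $\mathcal D(Z)$ and $\mathcal D_2$ have the same ancestor relations on $\mathbf O_2$. In both DAGs, the following pairs are inseparable in $\mathbf O_2$:

- $X_j$ and $B_i$, for $i\in\alpha_j$;
- $B_i$ and each of $W$, $W'$, $Y_c$;
- $Y_c$ and $Y_{c'}$, for a non-edge $cc'$;
- $X_j$ and $Y_c$, for all $j$ and $c$. For a demand, $\mathcal D(Z)$ has the path $X_j\to A_i\to Y_c$ with $i\in\alpha_j\cap Z(c)$.

All other pairs of $\mathbf O_2$ are separable in both DAGs:

- The empty set separates $X_j$ from $X_{j'}$, and from $B_i$ when $i\notin\alpha_j$.
- $\mathbf X$ separates $B_i$ from $B_{i'}$.
- $\mathbf B$ separates each of $W,W'$ from all other variables.
- $\mathbf X\cup\mathbf B$ separates $Y_c$ from $Y_{c'}$ when $cc'$ is an edge.

For the last item, delete $\mathbf X\cup\mathbf B$ from $\mathcal H(\{Y_c,Y_{c'}\}\cup\mathbf X\cup\mathbf B)$. Every remaining edge lies in $\mathrm{Fa}(Y_c)$ or in $\mathrm{Fa}(Y_{c'})$. These families are disjoint outside $\mathbf X\cup\mathbf B$, because $Z(c)\cap Z(c')=\emptyset$ and the two variables have no common latent parent.

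The marginal MAGs over $\mathbf O_2$ therefore coincide, and $\mathcal D(Z)$ is a solution.

**A solution gives a valid choice.** Let $\mathcal D$ be any DAG that is a solution. It inherits four facts from the inputs.

1. For each demand $(j,c)$, the set $\{A_i:i\in\alpha_j\}\cup(\mathbf X\setminus\{X_j\})\cup\{W,W'\}$ separates $X_j$ from $Y_c$. Indeed, this set contains every neighbor of $X_j$ in the corresponding moral graph of $\mathcal D_1$.
2. $\mathbf B$ is a minimal separating set for $W$ and $W'$.
3. $X_j$ and $Y_c$ are inseparable in $\mathbf O_2$.
4. $\mathbf X\cup\mathbf B$ separates $Y_c$ from $W$, from $W'$, and from $Y_{c'}$ for each edge $cc'$.

From now on, moral graphs refer to $\mathcal D$. Put $\mathcal H_c=\mathcal H(\{Y_c\}\cup\mathbf X\cup\mathbf B)$ and define
$$Z(c)=\{\,i: A_i\text{ lies in the component of }Y_c\text{ in }\mathcal H_c-(\mathbf X\cup\mathbf B)\,\}.$$

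Let $cc'$ be an edge. Both $\mathcal H_c$ and $\mathcal H_{c'}$ are subgraphs of $\mathcal H(\{Y_c,Y_{c'}\}\cup\mathbf X\cup\mathbf B)$. A common element of $Z(c)$ and $Z(c')$ would thus connect $Y_c$ to $Y_{c'}$ outside $\mathbf X\cup\mathbf B$, contradicting Fact 4.

Let $(j,c)$ be a demand. By Fact 3 and Lemma 1, $\mathcal H_c$ has a path from $Y_c$ to $X_j$ whose interior avoids $\mathbf X\cup\mathbf B$. By Fact 4, this path also avoids $W$ and $W'$. Fact 2 and Lemma 2(a) give $\mathbf B\subseteq\mathrm{An}^+(\{W,W'\})$. Hence $\mathcal H_c$ is a subgraph of the moral graph in which Fact 1 is tested. The path must therefore contain some $A_i$ with $i\in\alpha_j$, and then $i\in Z(c)$. So $Z$ is valid. ∎

### A.6 Proof of Proposition 2

**Step 1: Encoding a Boolean array.** Consider Boolean unknowns $z(u,v)$, indexed by rows $u$ and columns $v$. A *literal* is a pair $(u,e)$ with $e\in\{0,1\}$. It is true in column $v$ if $z(u,v)=e$. We allow two kinds of constraints:

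- a *clause*, which is a set of literals imposed on one column;
- an *equality* $z(u,v)=z(u,v')$ within one row.

Take the literals as the ground set $[q]$. The vertices of $\Gamma$ are the columns $v$, the singletons $\{v\}$, and the pairs $\{v,v'\}$ used in equalities. Each singleton or pair is adjacent to its members, so $\Gamma$ is bipartite.

For each row $u$, demand the set $\{(u,0),(u,1)\}$ at every column, at every singleton, and at every pair equated in row $u$. Demand each clause at the columns on which it is imposed.

Suppose that $Z$ is valid. Since $Z(v)$ and $Z(\{v\})$ are disjoint, $Z(v)$ contains exactly one literal of each row. This defines an array that satisfies all clauses. If $v$ and $v'$ are equated in row $u$, then $Z(\{v,v'\})$ contains a literal of that row that is false in both columns. So the equalities hold too.

Conversely, take a satisfying array. Assign to each column its true literals, and to each singleton or pair the literals that are false in all its members. This choice is valid.

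It remains to express $\varphi$ using $O(d2^r)$ rows and distinct clauses, and $O(2^s)$ columns and distinct pairs.

**Step 2: Routing.** Call $(g,h)\in\{0,1\}^r\times\{0,1\}^s$ a *position*. Group the positions into quadruples that differ only in the last two bits of $g$. Give each clause of $\varphi$ its own quadruple, and place its three variable occurrences there. Let $\pi$ permute the occurrences of each variable cyclically and fix all unused positions.

By the theorem of Beneš (1964), every permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations that may change only bit $1,2,\dots,d,\dots,2,1$, respectively. Insert an identity so that bit $d$ occurs twice.

We implement the first $d$ factors as follows. Act on the first bit of $g$, rotate $g$ by one place, and repeat this $r$ times. Then do the same $s$ times for $h$. We implement the last $d$ factors by the reversed schedule, with inverse rotations.

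This writes $\pi$ as a composition of $T=4d$ permutations $\pi_0,\dots,\pi_{T-1}$. Each of them changes only $g$ or only $h$. It does so by a rotation through one place, or by flipping the first bit at some positions.

**Step 3: The array.** Use rows $(g,\ell)$ with $\ell\in\mathbb Z_T$, and columns $(h,\epsilon)$ with $\epsilon\in\mathbb Z_2$. Since $T$ is even, $\ell$ can be read modulo 2 in a column index. Whenever $\pi_\ell(g,h)=(g',h')$, impose
$$z\big((g,\ell),(h,\ell)\big)=z\big((g,\ell),(h',\ell+1)\big)=z\big((g',\ell+1),(h',\ell+1)\big).$$
The first equation is an equality within a row. The second is expressed by two clauses in one column.

Call $z((g,\ell),(h,\ell))$ the value of position $(g,h)$ at time $\ell$. The middle cells of the display have the opposite parity, so none of them holds such a value. They are also pairwise distinct, because $\pi_\ell$ is a bijection that changes only one coordinate. The constraints therefore say exactly that $\pi_\ell$ carries the values at time $\ell$ to the values at time $\ell+1$.

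Consequently, the values at time $0$ extend to the whole array if and only if they are invariant under $\pi$. This means that all occurrences of each variable agree. Finally, impose each clause of $\varphi$ on its three positions at time $0$, which lie in one column. The satisfying arrays now correspond to the satisfying assignments of $\varphi$.

There are $4d2^r$ rows and $2^{s+1}$ columns. Each row occurs in $O(1)$ distinct clauses, and each column occurs in $O(1)$ distinct pairs. This gives the stated sizes. ∎

### A.7 Proof of Theorems 5 and 6

*Proof of Theorem 5.* For (a), take $q=3$, $t=1$, and $\alpha_1=\{1,2,3\}$, demanded at every vertex. A valid choice exists exactly when $\Gamma$ is 3-colorable. Proposition 1 gives an instance with three private variables on each side and $n=|V(\Gamma)|+9$.

For (b), apply Proposition 2 with
$$s=\left\lceil\frac{d+\log_2 d}{1+\gamma}\right\rceil,\qquad r=d-s.$$
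For large $m$ we have $r\ge2$ and $d2^r\le2^{\gamma s}$. Proposition 1 then gives $p=O(2^{\gamma s})$ and $O(2^s)$ variables in total. By adding isolated vertices without demands to $\Gamma$, we can ensure that $p\le n^\gamma$ and $n=\Theta(2^s)$.

Now $n^{1+\gamma}=O(d2^d)$ and $\log n=\Theta(d)$, so $n^{1+\gamma}/\log n=O(m)$. An algorithm with the excluded running time would solve 3-SAT in time $2^{o(m)}$. ∎

*Proof of Theorem 6.* Given $\varphi$, take a new variable $y$. Replace each clause $l_1\vee l_2\vee l_3$ by
$$(l_1\vee l_2\vee w)\wedge(\neg w\vee l_3\vee y),$$
with a new variable $w$ for each clause. Setting $y$ and every $w$ to 1 satisfies the new formula. It can be satisfied with $y=0$ exactly when $\varphi$ is satisfiable.

Apply the reduction of Theorem 5(b) with $\gamma=1$. The known satisfying assignment supplies a solution. Let $(u,v)$ be a cell that holds an occurrence of $y$ at time $0$, and put $i=(u,0)$, $c=v$, and $c'=\{v\}$. We ask about the pair $A_i,Y_c$.

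If $\varphi$ is satisfiable, some solution $\mathcal D(Z)$ contains the edge $A_i\to Y_c$.

Suppose that $\varphi$ is unsatisfiable, and take any solution. The valid choice extracted from it in A.5 encodes $y=1$, so $i\in Z(c')$. Thus $A_i$ belongs to $\mathcal H(\{Y_c,Y_{c'}\}\cup\mathbf X\cup\mathbf B)$ and is connected there to $Y_{c'}$ outside $\mathbf X\cup\mathbf B$. By Fact 4, $\mathbf X\cup\mathbf B$ separates $A_i$ from $Y_c$ in this graph, and hence in its subgraph $\mathcal H(\{A_i,Y_c\}\cup\mathbf X\cup\mathbf B)$. By Lemma 1, the pair is separable and therefore non-adjacent. ∎

### A.8 Proof of Theorem 7

If at most one variable is shared, take the union of the two canonical DAGs. No cycle, and no path between two vertices of one side, can enter the other side. The union is therefore a solution. For two shared variables $X$ and $Y$, we reduce from 3-colorability of a graph $\Gamma$. By adding a disjoint triangle, we may assume that every proper 3-coloring uses all three colors.

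**Construction.** The *core* of $\mathcal M_1$ has the edges $X\to A_i\to Y$ for $i=1,2,3$. The core of $\mathcal M_2$ has the edges $X\to B_c$, $R\to B_c$, and $B_c\to Y$ for each $c\in V(\Gamma)$. It also has $B_c\leftrightarrow B_{c'}$ for each non-edge $cc'$. In each input, give every core vertex $V$ two new private parents $P_V,P'_V$ with no other edges. Both graphs are MAGs, and $\mathcal M_1$ is a fixed DAG. Write $\mathbf A=\{A_1,A_2,A_3\}$ and $\mathbf B=\{B_c:c\in V(\Gamma)\}$.

**A coloring gives a solution.** In the canonical DAG of $\mathcal M_2$, replace each edge $X\to B_c$ by $X\to A_i\to B_c$, where $i$ is the color of $c$. Then add the private parents of $\mathcal M_1$.

Recall that the latent projection onto a set $\mathbf K$ has $U\to V$ if there is a directed path from $U$ to $V$ with interior outside $\mathbf K$. It has $U\leftrightarrow V$ if some vertex outside $\mathbf K$ has such paths to both $U$ and $V$. It preserves the separations within $\mathbf K$ (see Richardson et al., 2023). The projection of our DAG onto $\mathbf O_1$ is $\mathcal M_1$, because all three colors are used. Its projection onto $\mathbf O_2$ is $\mathcal M_2$, because vertices of equal color are non-adjacent in $\Gamma$.

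**Every solution preserves ancestry within each core.** Let $\mathcal D$ be a DAG that is a solution. We use the following fact: if $S$ is marginally dependent on $V$, then it is marginally dependent on every descendant of $V$.

Let $V$ and $V'$ be core vertices of one input. If $V$ is not an ancestor of $V'$ in that input, then $P_V\perp V'$ and $P_V\not\perp V$. Hence $V$ is not an ancestor of $V'$ in $\mathcal D$. The same argument with $P'_V$ shows that $V$ is not an ancestor of $P_V$.

If $V\to V'$ in the input, then $P_V$ and $V'$ are separable there, and every separating set in that input contains $V$. By Lemma 2(a), $V$ is an ancestor of $P_V$ or of $V'$ in $\mathcal D$, and hence of $V'$.

**No $B_c$ is an ancestor of $\mathbf A$.** Suppose, without loss of generality, that $B_c$ is an ancestor of $A_1$. Then so is $R$. Since $R$ is not an ancestor of $X$ and $A_1\perp A_j\mid X$ for $j=2,3$, the vertex $R$ is an ancestor of neither $A_2$ nor $A_3$.

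Directed paths from $X$ and from $R$ to $A_1$ reach parents of $A_1$ without meeting $\mathbf A$. Hence $X$ and $R$ are connected in $\mathcal H(\{X,Y\}\cup\mathbf A)-\mathbf A$. Since $X\perp Y\mid\mathbf A$, every directed path from $R$ to $Y$ meets $\mathbf A$, necessarily at $A_1$.

Now take a directed path from $X$ through $A_2$ to $Y$. Since $X\perp Y\mid\mathbf B$, it contains some $B_{c'}$. This vertex comes after $A_2$, because $R$ is not an ancestor of $A_2$. A directed path from $R$ through $B_{c'}$ to $Y$ must contain $A_1$. If $A_1$ comes after $B_{c'}$, then $A_2$ is an ancestor of $A_1$. If it comes before, then $B_c$ is a proper ancestor of $B_{c'}$. Both conclusions contradict the ancestor relations of the cores.

**A solution gives a coloring.** For each $c$, a directed path from $X$ through $B_c$ to $Y$ meets $\mathbf A$. By the previous step, it does so before $B_c$. Color $c$ with an index $i$ such that $A_i$ is an ancestor of $B_c$.

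The vertex $A_i$ is not an ancestor of $X$. It is not an ancestor of $R$ either, since otherwise $X$ would be. If adjacent vertices $c,c'$ both had color $i$, the directed paths from $A_i$ would therefore connect $B_c$ and $B_{c'}$ outside $\{X,R\}$. This contradicts the separation $B_c\perp B_{c'}\mid\{X,R\}$ of $\mathcal M_2$. The coloring is proper. ∎
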